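\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Guarantees for a Nonconvex Nonsmooth Model in
Compressed Sensing and Low-Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the model of Cui and Fan, in which a nonconvex penalty is
added to the $\ell_1$-norm or to the nuclear norm. Its exact and stable recovery
guarantees are proved by applying the restricted isometry property (RIP) to a
single pair of sparse vectors. The tail of the error is neither cut into blocks
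nor written as a convex combination of sparse vectors. In the original range of
parameters, the conditions $\delta_{2k}\le0.4663$ and $\delta_{2k}\le0.4378$ are
both relaxed to $\delta_{2k}<20/29\approx0.69$, and no error constant increases.
For plain $\ell_1$-minimization the same argument gives the known sharp threshold
$1/\sqrt2$. Short proofs of the null-space conditions and of the convergence
theorem for the alternating scheme are included.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed sensing asks for a sparse vector $x\in\R^p$, given a few linear
measurements $y=Ax$ \cite{CT}. Low-rank matrix recovery asks for a matrix
$X\in\R^{n_1\times n_2}$ of small rank, given $b=\cA X$ \cite{RFP}; matrix
completion is the case where $\cA$ samples entries. The usual convex models
minimize $\|x\|_1$ and $\|X\|_*=\sum_{i=1}^m\sigma_i(X)$, where
$m=\min\{n_1,n_2\}$ and $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ are the singular
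values.

Nonconvex penalties such as SCAD \cite{FL} and MCP \cite{MCP} were designed to
reduce the bias of the $\ell_1$-norm. Cui and Fan \cite{CF} keep the convex term
and add a nonconvex one. For $\alpha,\beta>0$, put
\[
\varphi(t)=\frac{\alpha|t|}{1+\alpha|t|},\qquad
\Phi(x)=\sum_{i=1}^p\varphi(x_i),\qquad
\hat\Phi(X)=\sum_{i=1}^m\varphi(\sigma_i(X)).
\]
Their models, with noise level $\epsilon\ge0$, are
\begin{align}
&\min_x\{F(x):=\|x\|_1+\beta\Phi(x)\ :\ \|Ax-y\|_2\le\epsilon\},\label{Pv}\\
&\min_X\{\hat F(X):=\|X\|_*+\beta\hat\Phi(X)\ :\ \|\cA X-b\|_2\le\epsilon\}.\label{Pm}
\end{align}
Both objectives are continuous and coercive, so a feasible problem has a
minimizer. Throughout, we write
\[
\eta=\alpha\beta,\qquad \kappa=\sqrt{1+(1+\eta)^2}.
\]
The standing assumption for recovery in \cite[(1.8)]{CF} is $\eta\le1/20$, which
means $\kappa\le29/20$.

The main result we reprove is the RIP guarantee
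\cite[Theorems 3.2, 3.4, 3.6, 3.7]{CF}. It says that, for vectors and for
matrices, recovery is exact if $\delta_{2k}\le0.4663$, and stable with explicit
constants if $\delta_{2k}\le0.4378$. In \cite{CF} the RIP estimates are quoted
from Mo and Li \cite{ML} and Lai and Yin \cite{LY}.

Several other routes to such estimates are known for the convex models. The short
proof of Cand\`es \cite{Can} cuts the tail of the error into blocks. It stops at
$\sqrt2-1$, below both thresholds above. Andersson and Str\"omberg \cite{AS} reach
$4/\sqrt{41}$ by adding a refined inequality for the block norms and an
optimization over an auxiliary parameter; see also \cite[Chapter 6]{FR}. Cai and
Zhang \cite{CZ} obtain the sharp value $1/\sqrt2$. They show by induction that the
tail is a convex combination of sparse vectors, insert these vectors in a weighted
quadratic identity with tuned parameters, and solve a quadratic inequality. Xu and
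Xu \cite{XX} use such a decomposition for a simple derivation of the condition
$\delta_k+\theta_{k,k}<1$, and it remains a key tool in the recent work \cite{RZ}.

The closest of these to our proof is \cite{CZ}, from which we take the idea of
controlling the tail through its $\ell_1$- and $\ell_\infty$-norms together. We do
not decompose the tail, however. If $u$ is the head of the error $h$, we write down
one $2k$-sparse vector $z$ with $\ip{Au}{Az}\le\ip{Au}{Ah}$, and apply the RIP to
the non-orthogonal pair $u,z$. This leaves one linear inequality, which gives exact
recovery and both error bounds, for vectors and for matrices
(Proposition~\ref{key}). The proofs of the recovery theorems use only elementary
linear algebra.

The paper is arranged as follows. In Sect.~2, we recall the algorithm of \cite{CF}
and prove its convergence theorem. In Sect.~3, which is independent of Sect.~2, we
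prove the recovery guarantees, first for vectors and then for matrices. Sect.~4
concludes.

\section{Algorithm and Convergence Analysis}

Let $\hat\Psi(X)=\hat\Phi(X)-\alpha\|X\|_*$ and $\lambda,\rho>0$. The scheme of
\cite{CF} works with the cost function
\[
\cE(W,X)=\tfrac12\|\cA X-b\|_2^2+\lambda(1+\eta)\|W\|_*
+\lambda\beta\hat\Psi(X)+\tfrac\rho2\|X-W\|_F^2 .
\]
We use a standard theorem of Lewis \cite{Lew}: if $g:\R^m\to\R$ is convex,
differentiable, and invariant under permutations and sign changes of the
coordinates, then $X\mapsto g(\sigma(X))$ is convex and differentiable, hence
$C^1$. The function $\alpha|t|-\varphi(t)=\alpha^2t^2/(1+\alpha|t|)$ is even,
convex and differentiable. Therefore $\hat\Psi$ is concave and $C^1$.

Put $\mathcal M=\cA^*\cA+\rho\mathcal I$. Starting from any $X^{(0)}$, the
algorithm \cite[(2.8)--(2.12)]{CF} computes
\begin{align}
W^{(s)}&=\arg\min_W\cE(W,X^{(s-1)}),\label{Wstep}\\
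X^{(s)}&=X^{(s-1)}-\mathcal M^{-1}\nabla_X\cE(W^{(s)},X^{(s-1)}).\label{Xstep}
\end{align}
A point is critical if $0\in\partial_W\cE$ and $\nabla_X\cE=0$ there. The next
result contains \cite[Theorem 2.1]{CF}, and also supplies the boundedness that is
assumed in the proof given there. The argument is the usual one for differences of
convex functions \cite{DC}.

\begin{thm}
The sequence $(W^{(s)},X^{(s)})$ is bounded, and all its cluster points are
critical. In particular, a subsequence converges to a critical point.
\end{thm}

\begin{pf}
For $s\ge2$, let $\Delta W=W^{(s)}-W^{(s-1)}$ and $\Delta X=X^{(s)}-X^{(s-1)}$.
Since $\cE$ is $\rho$-strongly convex in $W$, step \eqref{Wstep} lowers it by at
least $\frac\rho2\|\Delta W\|_F^2$. As a function of $X$, $\cE$ is a quadratic with
Hessian $\mathcal M$ plus a concave function. Its increment in step \eqref{Xstep}
is thus at most
\[
\ip{\nabla_X\cE(W^{(s)},X^{(s-1)})}{\Delta X}
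+\tfrac12\ip{\mathcal M\Delta X}{\Delta X}
=-\tfrac12\ip{\mathcal M\Delta X}{\Delta X}\le-\tfrac\rho2\|\Delta X\|_F^2 .
\]
From $\hat\Phi\ge0$ and $\|X\|_*\le\|W\|_*+\sqrt m\|X-W\|_F$ we get
\[
\cE(W,X)\ge\lambda\|W\|_*+\tfrac\rho2\|X-W\|_F^2-\lambda\eta\sqrt m\,\|X-W\|_F .
\]
So $\cE$ is bounded below and has bounded sublevel sets. Hence the iterates are
bounded and $\Delta W,\Delta X\to0$. Let $(W^*,X^*)$ be the limit of a
subsequence. Along it, $X^{(s-1)}\to X^*$ as well. By continuity, \eqref{Wstep}
shows that $W^*$ minimizes $\cE(\cdot,X^*)$, and \eqref{Xstep} shows that
$\nabla_X\cE(W^*,X^*)=0$. \qed
\end{pf}

The same proof covers the vector algorithm, with $\|\cdot\|_1$, $\|\cdot\|_2$, $p$
in place of $\|\cdot\|_*$, $\|\cdot\|_F$, $m$.

\section{Recovery Guarantees}

The argument has two steps. Minimality bounds the tail of the error by its head
(Proposition~\ref{cone}). The RIP then bounds the whole error
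(Proposition~\ref{key}).

\subsection{Recovery Guarantees for Compressed Sensing}

Fix $1\le k\le p$. For an index set $S$ with complement $\bar S$, the vector $x_S$
agrees with $x$ on $S$ and vanishes on $\bar S$. Let
$e_k(x)=\min_{|S|\le k}\|x_{\bar S}\|_1$.

The function $f(t)=t+\beta\varphi(t)$ satisfies $1<f'<1+\eta$ on $(0,\infty)$.
Hence
\begin{equation}\label{scalar}
f(t)-f(s)\ge(1+\tfrac\eta2)(t-s)-\tfrac\eta2|t-s|\qquad(s,t\ge0),
\end{equation}
with strict inequality if $s\ne t$.

\begin{prop}\label{cone}
For every $x$, every $h\ne0$ and every index set $S$,
\begin{equation}\label{conev}
F(x+h)-F(x)>\|h_{\bar S}\|_1-(1+\eta)\|h_S\|_1-(2+\eta)\|x_{\bar S}\|_1 .
\end{equation}
\end{prop}

\begin{pf}
Use \eqref{scalar} with $t=|x_i+h_i|$ and $s=|x_i|$, followed by
$|t-s|\le|h_i|$. If $h_i\ne0$, at least one of these two inequalities is strict.
Summing over $i$ gives
\[
F(x+h)-F(x)>(1+\tfrac\eta2)(\|x+h\|_1-\|x\|_1)-\tfrac\eta2\|h\|_1 .
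\]
It remains to insert the following consequence of the triangle inequality:
\begin{equation}\label{tri}
\|x+h\|_1-\|x\|_1\ge\|h_{\bar S}\|_1-\|h_S\|_1-2\|x_{\bar S}\|_1 .
\end{equation}
This gives \eqref{conev}. \qed
\end{pf}

\begin{thm}[Null-space condition]\label{nsp}
Suppose that $(1+\eta)\|h_S\|_1\le\|h_{\bar S}\|_1$ whenever $Ah=0$ and $|S|\le k$.
Then every $k$-sparse $x_0$ is the unique minimizer of \eqref{Pv} with $y=Ax_0$ and
$\epsilon=0$.
\end{thm}

\begin{pf}
Apply \eqref{conev} with $x=x_0$ and $S=\operatorname{supp}x_0$. \qed
\end{pf}

\begin{defn}
The restricted isometry constant $\delta_j(A)$ \cite{CT} is the least $\delta\ge0$
such that $\bigl|\|Ax\|_2^2-\|x\|_2^2\bigr|\le\delta\|x\|_2^2$ for all $x$ with at
most $j$ nonzero entries.
\end{defn}

Let $\delta\ge\delta_{2k}(A)$ and $|J|\le2k$, and let $A_J$ consist of the columns
indexed by $J$. The symmetric matrix $A_J^TA_J-I$ has its eigenvalues in
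$[-\delta,\delta]$. So, for $u$ and $z$ supported in $J$,
\begin{equation}\label{rip}
\ip{Au}{Az}\ge\ip uz-\delta\|u\|_2\|z\|_2 .
\end{equation}
The next proposition is the only RIP estimate we need.

\begin{prop}\label{key}
Let $\delta_{2k}(A)\le\delta<1/\kappa$ and $d\ge0$. Suppose that
\begin{equation}\label{hyp}
\|h_{\bar S}\|_1\le(1+\eta)\|h_S\|_1+d
\end{equation}
for some $S$ with $|S|\le k$. Then
\begin{equation}\label{bound}
\max\Bigl\{\|h\|_2,\frac{\|h\|_1}{\sqrt{2k}}\Bigr\}
\le\frac{\kappa\sqrt{1+\delta}\,\|Ah\|_2+d/\sqrt k}{1-\kappa\delta}.
\end{equation}
\end{prop}

\begin{pf}
We may let $S$ index the $k$ largest $|h_i|$, since this preserves \eqref{hyp}. Put
\[
u=h_S,\quad v=h_{\bar S},\quad a=\|u\|_2,\quad
t=\frac{(1+\eta)a}{\sqrt k}+\frac dk,\quad R=\sqrt{a^2+kt^2}.
\]
Then $\|v\|_\infty\le a/\sqrt k\le t$, and $\|v\|_1\le kt$ by \eqref{hyp}. Hence
\[
\|h\|_2^2\le a^2+\|v\|_\infty\|v\|_1\le R^2,\qquad
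\|h\|_1\le\sqrt k\,a+kt\le\sqrt{2k}\,R ,
\]
and it suffices to bound $R$.

Let $g=A^TAu$. Let $T\subset\bar S$ index the $k$ largest $|g_i|$ with
$i\in\bar S$, and let $\mu$ be the least of these $k$ values. (If $|\bar S|<k$, take
$T=\bar S$ and $\mu=0$.) Then
\begin{equation}\label{top}
|\ip gv|\le\mu\|v\|_1+\sum_{i\in T}(|g_i|-\mu)|v_i|
\le\mu kt+t\sum_{i\in T}(|g_i|-\mu)=t\|g_T\|_1 .
\end{equation}
Define
\[
z=u-t\operatorname{sign}(g_T),
\]
where $\operatorname{sign}(0)=0$. By \eqref{top}, $\ip gz\le\ip gh$. Both $u$ and
$z$ are supported in $S\cup T$, and we have $\ip uz=a^2$ and $\|z\|_2\le R$. So
\eqref{rip} gives
\begin{equation}\label{chain}
a^2-\delta aR\le\ip{Au}{Az}\le\ip{Au}{Ah}\le\sqrt{1+\delta}\,a\,\|Ah\|_2 .
\end{equation}
Thus $a\le\delta R+\sqrt{1+\delta}\,\|Ah\|_2$, which also holds if $a=0$. Finally,
$R$ is the length of the plane vector $a(1,1+\eta)+(0,d/\sqrt k)$, so
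\[
R\le\kappa a+d/\sqrt k\le\kappa\delta R+\kappa\sqrt{1+\delta}\,\|Ah\|_2+d/\sqrt k .
\]
Solving for $R$ proves \eqref{bound}. \qed
\end{pf}

\begin{thm}[RIP condition for exact and stable recovery]\label{main}
Let $\delta=\delta_{2k}(A)<1/\kappa$. When $\eta\le1/20$, it suffices that
$\delta<20/29$. Let $y=Ax_0+n$ with $\|n\|_2\le\epsilon$, and let $x^*$ be any
minimizer of \eqref{Pv}. Then
\begin{equation}\label{err}
\max\Bigl\{\|x^*-x_0\|_2,\frac{\|x^*-x_0\|_1}{\sqrt{2k}}\Bigr\}
\le\frac{2\kappa\sqrt{1+\delta}\,\epsilon+(2+\eta)e_k(x_0)/\sqrt k}{1-\kappa\delta}.
\end{equation}
In particular, if $x_0$ is $k$-sparse and $\epsilon=0$, then $x_0$ is the unique
minimizer.
\end{thm}

\begin{pf}
Let $h=x^*-x_0$, which we may assume is nonzero. Since $x_0$ is feasible,
$F(x_0+h)\le F(x_0)$ and $\|Ah\|_2\le2\epsilon$. Let $S$ index the $k$ entries of
$x_0$ of largest magnitude. Then \eqref{conev} gives \eqref{hyp} with
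$d=(2+\eta)e_k(x_0)$, and Proposition~\ref{key} applies. \qed
\end{pf}

\begin{rmk}
Inequality \eqref{top} is the classical duality between the sum of the $k$ largest
magnitudes and the norm $\max\{\|v\|_\infty,\|v\|_1/k\}$. It is the dual
counterpart of the decomposition lemma of \cite{CZ,XX}, and replaces its inductive
proof. Testing $Ah$ against $Au$ is also standard \cite{AS,FR}. The step that we
have not seen elsewhere is \eqref{chain}, which replaces the quadratic identity and
the parameter choices of \cite{CZ}.
\end{rmk}

\begin{rmk}
Proposition~\ref{key} and its proof remain valid for $\eta=0$. Together with
\eqref{tri}, this reproves the guarantee of \cite{CZ} for $\ell_1$-minimization
under $\delta_{2k}<1/\sqrt2$, with the same noise constant. That threshold is sharp
\cite{DG,CZ}.
\end{rmk}

It remains to check that \eqref{err} implies the bounds of \cite[Theorem 3.4]{CF}.
For $\eta<1$ and $\delta=\delta_{2k}(A)<1$, put
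\[
\theta=\sqrt{\frac{4(1+5\delta-4\delta^2)}{(1-\delta)(32-25\delta)}},\qquad
q=\sqrt{\frac{2-\delta}{(1-\delta)(32-25\delta)}}\ge\frac14 .
\]
With $C_1=\frac{1+\eta}{1-\eta}$, $C_2=\frac2{1-\eta}$ and $D=1-C_1\theta$, the
constants stated there are
\begin{align*}
C_3&=\frac{2\sqrt2(1+C_1)}{D\sqrt{1-\delta}},&
C_4&=\frac{(1+\theta)C_2}{D},\\
C_5&=\frac2{\sqrt{1-\delta}}\Bigl(\frac{4C_1q}{D}+1\Bigr),&
C_6&=\frac{2\sqrt2\,C_2q}{D}.
\end{align*}

\begin{cor}\label{old}
Suppose that $D>0$, which holds if $\eta\le1/20$ and $\delta\le0.4378$. Then
$\delta<1/\kappa$ and, in the setting of Theorem~\ref{main},
\[
\|x^*-x_0\|_1\le C_3\sqrt k\,\epsilon+C_4e_k(x_0),\qquad
\|x^*-x_0\|_2\le C_5\epsilon+C_6e_k(x_0)/\sqrt k .
\]
\end{cor}

\begin{pf}
The quantity $\theta$ increases with $\delta$ on $[0,1/2]$, and at $\delta=0.4378$
we have $\theta^2<0.81856<(19/21)^2$. As $C_1\le21/19$ for $\eta\le1/20$, this shows
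that $D>0$ in the stated range.

Next, $\theta\ge\delta+\frac13$ for all $\delta\in[0,1)$. Indeed, after squaring and
clearing denominators, this reads
\[
4+\delta(45-115\delta+138\delta^2)+225\delta^3(1-\delta)\ge0,
\]
and the quadratic in parentheses has negative discriminant. Since $C_1\ge1$ and
$\kappa\le\sqrt2C_1$, it follows that
\[
\sqrt2D\le\tfrac{2\sqrt2}3-\sqrt2C_1\delta<1-\kappa\delta .
\]
Also $2+\eta\le C_2$ and $1+\delta\le1/(1-\delta)$. So the right side of \eqref{err}
is at most
\[
\frac{2C_1}{D\sqrt{1-\delta}}\,\epsilon+\frac{C_2}{\sqrt2D}\,\frac{e_k(x_0)}{\sqrt k}.
\]
These two coefficients are at most $C_5$ and $C_6$, because $q\ge1/4$. Multiplied
by $\sqrt2$, they are at most $C_3$ and $C_4$. \qed
\end{pf}

\begin{rmk}
The bounds in \cite{CF} are printed with $\|n\|_2$ in place of $\epsilon$. They
must be read with $\epsilon=\|n\|_2$, and this case is covered by
Corollary~\ref{old}. For arbitrary $\epsilon>\|n\|_2$ the printed form is false: if
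$n=0$, $x_0\ne0$ is $k$-sparse and $\epsilon\ge\|Ax_0\|_2$, then $x^*=0$. We also
note that \eqref{conev} contains the auxiliary result \cite[Theorem 3.3]{CF}, since
$1+\eta\le C_1$ and $2+\eta\le C_2$.
\end{rmk}

\subsection{Recovery Guarantees for Matrix Recovery}

We pass to matrices by the method of Oymak, Mohan, Fazel and Hassibi \cite{OMFH}.
It rests on Mirsky's inequality \cite{Mir},
\begin{equation}\label{mirsky}
\|\sigma(X)-\sigma(Y)\|_1\le\|X-Y\|_* .
\end{equation}
For completeness, we recall a well-known proof. For symmetric $P,Q$, the matrix
$Z=P+(Q-P)_+$ satisfies $Z\succeq P$ and $Z\succeq Q$. By the min-max principle,
the ordered eigenvalues obey $\lambda_i(Z)\ge\max\{\lambda_i(P),\lambda_i(Q)\}$.
Therefore
\[
\sum_i|\lambda_i(P)-\lambda_i(Q)|\le\operatorname{tr}(2Z-P-Q)=\|P-Q\|_* .
\]
Now take $P=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, whose
eigenvalues are $\pm\sigma_i(X)$ and zeros, and form $Q$ from $Y$ in the same way.

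Fix $1\le r\le m$, and let $e_r(X)=\sum_{i>r}\sigma_i(X)$.

\begin{prop}
For every $X$ and every $H\ne0$,
\begin{equation}\label{conem}
\hat F(X+H)-\hat F(X)>\sum_{i>r}\sigma_i(H)-(1+\eta)\sum_{i\le r}\sigma_i(H)
-(2+\eta)e_r(X).
\end{equation}
\end{prop}

\begin{pf}
Sum \eqref{scalar} with $t=\sigma_i(X+H)$ and $s=\sigma_i(X)$, and then use
\eqref{mirsky}. The first step is strict if $\sigma(X+H)\ne\sigma(X)$, and the
second is strict otherwise. Thus
\[
\hat F(X+H)-\hat F(X)>(1+\tfrac\eta2)(\|X+H\|_*-\|X\|_*)-\tfrac\eta2\|H\|_* .
\]
By \eqref{mirsky} with $Y=-H$, we have $\|X+H\|_*\ge\|\sigma(X)-\sigma(H)\|_1$. Now
apply \eqref{tri} with $x=\sigma(X)$, $h=-\sigma(H)$ and $S=\{1,\dots,r\}$. \qed
\end{pf}

\begin{thm}[Null-space condition]
Suppose that $(1+\eta)\sum_{i\le r}\sigma_i(H)\le\sum_{i>r}\sigma_i(H)$ whenever
$\cA H=0$. Then every $X_0$ of rank at most $r$ is the unique minimizer of
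\eqref{Pm} with $b=\cA X_0$ and $\epsilon=0$.
\end{thm}

\begin{pf}
Apply \eqref{conem} with $X=X_0$, for which $e_r(X_0)=0$. \qed
\end{pf}

\begin{defn}
The constant $\delta_j(\cA)$ (cf.\ \cite{RFP}) is the least $\delta\ge0$ such that
$\bigl|\|\cA X\|_2^2-\|X\|_F^2\bigr|\le\delta\|X\|_F^2$ for all $X$ of rank at most
$j$.
\end{defn}

\begin{thm}[RIP condition for exact and stable recovery]\label{mainm}
Let $\delta=\delta_{2r}(\cA)<1/\kappa$. Let $b=\cA X_0+n$ with
$\|n\|_2\le\epsilon$, and let $X^*$ be any minimizer of \eqref{Pm}. Then
\[
\max\Bigl\{\|X^*-X_0\|_F,\frac{\|X^*-X_0\|_*}{\sqrt{2r}}\Bigr\}
\le\frac{2\kappa\sqrt{1+\delta}\,\epsilon+(2+\eta)e_r(X_0)/\sqrt r}{1-\kappa\delta}.
\]
In particular, if $\operatorname{rank}X_0\le r$ and $\epsilon=0$, then $X_0$ is the
unique minimizer. Under the hypothesis of Corollary~\ref{old} on $\eta$ and
$\delta$,
\[
\|X^*-X_0\|_*\le C_3\sqrt r\,\epsilon+C_4e_r(X_0),\qquad
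\|X^*-X_0\|_F\le C_5\epsilon+C_6e_r(X_0)/\sqrt r .
\]
\end{thm}

\begin{pf}
We may assume that $H=X^*-X_0$ is nonzero. Write $H=U\operatorname{Diag}(h)V^T$,
where $h=\sigma(H)$ and $U,V$ each have $m$ orthonormal columns. Define
\[
Ax=\cA\bigl(U\operatorname{Diag}(x)V^T\bigr)\qquad(x\in\R^m).
\]
The map $x\mapsto U\operatorname{Diag}(x)V^T$ is an isometry that sends $2r$-sparse
vectors to matrices of rank at most $2r$. Hence $\delta_{2r}(A)\le\delta$. Since
$X_0$ is feasible, $\|Ah\|_2=\|\cA H\|_2\le2\epsilon$ and
$\hat F(X_0+H)\le\hat F(X_0)$. So \eqref{conem} gives \eqref{hyp} with $k=r$ and
$d=(2+\eta)e_r(X_0)$, and Proposition~\ref{key} gives the first bound. The
comparison of constants is that of Corollary~\ref{old}. \qed
\end{pf}

\begin{rmk}
If one accepts a deeper matrix inequality, which is not used above, the threshold
becomes $1/\sqrt2$ for all $\alpha,\beta>0$. The concave Mirsky inequality
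\cite{Aud,Fou} states that
\[
\sum_i|f(\sigma_i(X))-f(\sigma_i(Y))|\le\sum_if(\sigma_i(X-Y))
\]
for every concave $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. Take our $f$, with
$X=X_0$ and $Y=-H$. Minimality and $f(t)\le(1+\eta)t$ give
\[
\sum_{i>r}f(h_i)\le\sum_{i\le r}f(h_i)+2(1+\eta)e_r(X_0).
\]
Following Gribonval and Nielsen \cite{GN}, divide by $f(h_r)/h_r\ge1$ and use that
$f(t)/t$ decreases. This yields
$\sum_{i>r}h_i\le\sum_{i\le r}h_i+2(1+\eta)e_r(X_0)$, which is trivial if $h_r=0$.
By the case $\eta=0$ of Proposition~\ref{key}, the first bound of
Theorem~\ref{mainm} then holds for $\delta<1/\sqrt2$, with $\sqrt2$ and $2(1+\eta)$
in place of $\kappa$ and $2+\eta$. The same argument with diagonal matrices applies
to Theorem~\ref{main}.
\end{rmk}

\section{Conclusions}

We have reproved the convergence, null-space and RIP theorems for the nonconvex
model of Cui and Fan. In the recovery theorems, the penalty enters only through the
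bounds $1<f'<1+\alpha\beta$, and the RIP enters only through \eqref{chain}. This
gives weaker hypotheses than the original ones, with error constants that are no
larger. As in \cite{CF}, these guarantees concern global minimizers of the
constrained models, while the algorithm is only shown to have critical cluster
points.

\begin{thebibliography}{99}

\bibitem{AS} J. Andersson, J.-O. Str\"omberg, On the theorem of uniform recovery of
random sampling matrices, arXiv:1206.5986.

\bibitem{Aud} K.M.R. Audenaert, A generalisation of Mirsky's singular value
inequalities, arXiv:1410.4941.

\bibitem{CZ} T.T. Cai, A. Zhang, Sparse representation of a polytope and recovery
of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014)
122--132.

\bibitem{Can} E.J. Cand\`es, The restricted isometry property and its implications
for compressed sensing, C. R. Math. Acad. Sci. Paris 346 (2008) 589--592.

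\bibitem{CT} E.J. Cand\`es, T. Tao, Decoding by linear programming, IEEE Trans.
Inform. Theory 51 (2005) 4203--4215.

\bibitem{CF} Z.-X. Cui, Q. Fan, A nonconvex nonsmooth regularization method for
compressed sensing and low-rank matrix completion, arXiv:1605.00479.

\bibitem{DG} M.E. Davies, R. Gribonval, Restricted isometry constants where
$\ell^p$ sparse recovery can fail for $0<p\le1$, IEEE Trans. Inform. Theory 55
(2009) 2203--2214.

\bibitem{FL} J. Fan, R. Li, Variable selection via nonconcave penalized likelihood
and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348--1360.

\bibitem{Fou} S. Foucart, Concave Mirsky inequality and low-rank recovery, SIAM J.
Matrix Anal. Appl. 39 (2018) 99--103.

\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive
Sensing, Birkh\"auser, 2013.

\bibitem{GN} R. Gribonval, M. Nielsen, Highly sparse representations from
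dictionaries are unique and independent of the sparseness measure, Appl. Comput.
Harmon. Anal. 22 (2007) 335--355.

\bibitem{LY} M.-J. Lai, W. Yin, Augmented $\ell_1$ and nuclear-norm models with a
globally linearly convergent algorithm, SIAM J. Imaging Sci. 6 (2013) 1059--1091.

\bibitem{Lew} A.S. Lewis, The convex analysis of unitarily invariant matrix
functions, J. Convex Anal. 2 (1995) 173--183.

\bibitem{Mir} L. Mirsky, Symmetric gauge functions and unitarily invariant norms,
Quart. J. Math. 11 (1960) 50--59.

\bibitem{ML} Q. Mo, S. Li, New bounds on the restricted isometry constant
$\delta_{2k}$, Appl. Comput. Harmon. Anal. 31 (2011) 460--468.

\bibitem{OMFH} S. Oymak, K. Mohan, M. Fazel, B. Hassibi, A simplified approach to
recovery conditions for low rank matrices, arXiv:1103.1178.

\bibitem{DC} T. Pham Dinh, H.A. Le Thi, Convex analysis approach to d.c.
programming: theory, algorithms and applications, Acta Math. Vietnam. 22 (1997)
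289--355.

\bibitem{RFP} B. Recht, M. Fazel, P.A. Parrilo, Guaranteed minimum-rank solutions
of linear matrix equations via nuclear norm minimization, SIAM Rev. 52 (2010)
471--501.

\bibitem{XX} G. Xu, Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse
decomposition of signals, arXiv:1305.6021.

\bibitem{MCP} C.-H. Zhang, Nearly unbiased variable selection under minimax concave
penalty, Ann. Statist. 38 (2010) 894--942.

\bibitem{RZ} R.Y. Zhang, Sharp restricted isometry thresholds for global minima of
rank-restricted matrix LASSO, arXiv:2608.29018.

\end{thebibliography}
\end{document}
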